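\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sech}{sech}

\title{Likelihood landscape of the binary latent tree model\\ up to the Kesten--Stigum threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

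\begin{document}
\maketitle

\begin{abstract}
We study the log-likelihood of the edge parameters of the Cavender--Farris--Neyman (CFN) model on a known binary tree. Clancy, Lyu and Roch proved that, when all flip probabilities are sufficiently small and of the same order, the population log-likelihood is strongly concave on a box around the true parameter whose size does not depend on the tree. We replace smallness by the sharp condition. For flip probabilities in a fixed interval $[p_-,p_+]\subset(0,1/2)$, tree-independent strong concavity holds on such a box if and only if $2(1-2p_+)^2>1$, which is the Kesten--Stigum bound. More generally, on any family of trees with flip probabilities bounded away from zero, it holds exactly when every subtree carries a uniformly positive amount of information about the spin to which it is attached. The off-diagonal entries of the Hessian then decay exponentially, even after summing over all edges at a given distance. The main step is a proof that belief propagation with misspecified parameters is Lipschitz stable throughout this regime.
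\end{abstract}

\section{Introduction}

Maximum likelihood estimation fits a parametric model by maximizing the probability of the data. When the model has latent variables, the objective is usually not concave. If the Fisher information is nonsingular, its population version is still concave close to the true parameter. In high dimension this says little, because both the curvature and the size of the neighborhood may vanish as the model grows. One would like to know when they do not.

We answer this question for branch-length estimation under the Cavender--Farris--Neyman (CFN) model, the basic two-state model of phylogenetics. Its likelihood can have several maximizers on four leaves \cite{Steel}. For Gaussian latent trees, the population likelihood has no spurious interior stationary point \cite{DDK}. For the CFN model, Clancy, Lyu and Roch \cite{CLRa} found a region of strong concavity whose size is independent of the tree, provided that mutations are very rare. We show that such a region exists all the way to the threshold for ancestral reconstruction, and no further.

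\subsection{The CFN model}

Let $T=(V,E)$ be a tree with all degrees equal to $1$ or $3$, and let $L$ be its set of $n\ge3$ leaves. For $\bt\in(0,1)^E$, the CFN measure on spin configurations $\sigma\in\{\pm1\}^V$ is
\begin{equation}\label{eq:model}
\PR_{\bt}(\sigma)=\frac12\prod_{e=\{x,y\}\in E}\frac{1+\theta_e\sigma_x\sigma_y}{2}.
\end{equation}
Thus each edge $e$ independently flips the spin with probability $p_e=(1-\theta_e)/2$. The data are independent copies of the leaf spins $\sigma_L$ under an unknown parameter $\bt^*$.

\subsection{The maximum likelihood landscape}

Write $\ell(\bt)=\log\PR_{\bt}(\sigma_L)$ for the log-likelihood of one sample. We are interested in the population Hessian
\[
\bH(\bt)=\nabla^2\,\E_{\bt^*}[\ell(\bt)].
\]
The main theorem of \cite{CLRa} assumes that all true and trial flip probabilities are of order $\delta$, where $\delta$ lies below a small unspecified constant. It shows that the diagonal entries of $\bH(\bt)$ are of order $-1/\delta$, and that entries at distance $d$ are at most about $(C\delta)^{d/4}$. Gershgorin's theorem then gives strong concavity. In \cite{CLRb} this is transferred to the empirical likelihood, using $(C/\delta)^{\operatorname{diam}(T)+8}$ samples.

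The natural limit for such a result is the Kesten--Stigum bound $2\theta^2=1$, that is, $p\approx0.146$. On a deep complete binary tree, the leaves retain information about the root exactly when $2\theta^2>1$ \cite{KS,BRZ,EKPS}. The same bound governs the number of samples needed to recover the topology \cite{Mossel}. Roch and Sly \cite{RS} showed that maximum likelihood achieves the logarithmic rate up to this bound when the branch lengths lie on a grid. Their testing argument does not address concavity.

\subsection{Sensitivity of ancestral reconstruction}

The derivatives of $\ell(\bt)$ are functions of posterior means of hidden spins. These are computed by belief propagation with the parameter $\bt$, on data generated by $\bt^*$. The analysis in \cite{CLRa} handles this mismatch through a theorem of Clancy, Lyu, Roch and Sly \cite{CLRS}, whose explicit instance requires $1-\theta_e\le1/1190$.

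A different kind of stability is known in a wider range. Suppose that the edge parameters are correct but the leaves are observed through noise. Mossel, Neeman and Sly \cite{MNS} showed that this noise is asymptotically irrelevant at high signal-to-noise ratio. Abbe, Cornacchia, Gu and Polyanskiy \cite{ACGP} used the Bhattacharyya coefficient to cover the binary tree except for $2\theta^2\in(1,1.62)$. Yu and Polyanskiy \cite{YP} closed the gap by comparing channels. In these works the messages are true posteriors, which is no longer so when $\bt\ne\bt^*$. For constant parameters, the mismatched recursion is that of the biased spin glass on the Bethe lattice, studied by bifurcation methods in \cite{CCCST}. We need a quantitative estimate for arbitrary binary trees and unequal parameters.

\subsection{Contribution}

In the following summary the flip probabilities are bounded away from zero.
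\begin{enumerate}
\item (\emph{Population likelihood landscape}; Thm.~\ref{thm:main}) Strong concavity on a tree-independent box holds if and only if reconstruction is uniformly possible across every edge. The same condition gives exponential decay of the Hessian away from its diagonal.
\item (\emph{Sharp threshold}; Cor.~\ref{cor:KS}) Over the class of all binary trees, this condition is the Kesten--Stigum bound.
\item (\emph{Stability of magnetization}; Thm.~\ref{thm:stab}) In the same regime, an error of at most $\eps$ in every edge parameter changes the posterior means by $O(\eps)$ in $L^2$.
\item (\emph{Empirical likelihood landscape}; Cor.~\ref{cor:sample}) In the same regime, $O(n^2\log n)$ samples make the empirical likelihood strongly concave on the box, for every tree shape.
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:results} states the results and outlines the argument. Section~\ref{sec:prelim} collects basic facts about magnetizations. Section~\ref{sec:main} proves all the results assuming one linear stability estimate, Lemma~\ref{lem:key}. That lemma is proved in Section~\ref{sec:key}.

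\section{Statement of main results}\label{sec:results}

\subsection{Assumptions}

Let $(v,v')$ be an ordered pair of neighbors. The \emph{descendant subtree} $T_v$ is the component of $v$ after the edge $\{v,v'\}$ is deleted. We root it at $v$, call $v'$ the parent of $v$, and write $L_v=L\cap T_v$ and $\theta_v=\theta_{\{v,v'\}}$. The parent will be clear from the context.

\begin{definition}[Signal strength]
The signal strength of $(T,\bt^*)$ is
\[
\mathfrak s(T,\bt^*)=\min_{(v,v')}\ \E_{\bt^*}\Big[\E_{\bt^*}[\sigma_{v'}\mid\sigma_{L_v}]^2\Big].
\]
\end{definition}

\begin{assumption}[Parameter regime]\label{ass}
For fixed constants $\bar\theta,s\in(0,1)$, we have $\bt^*\in(0,\bar\theta]^E$ and $\mathfrak s(T,\bt^*)\ge s$.
\end{assumption}

\subsection{Comments on notation}

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(\bar\theta,s)$ and may change between occurrences. A subscript, as in $C_k$, indicates one further dependence. \emph{No constant depends on the tree.} We write $\E=\E_{\bt^*}$ and $\|Y\|_2=(\E Y^2)^{1/2}$. The Euclidean norm of $\bu\in\R^E$ is $|\bu|$, and $\partial_{\bu}=\sum_eu_e\partial_e$ with $\partial_e=\partial/\partial\theta_e$. The distance between two edges is the least distance between their endpoints. Finally,
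\[
\mathtt B_r=\{\bt:\|\bt-\bt^*\|_\infty\le r\}.
\]
Assumption~\ref{ass} implies $\theta^*_e\ge\sqrt s$. We always take $r\le r_0:=\frac12\min(\sqrt s,1-\bar\theta)$, so that $\mathtt B_r\subset[\sqrt s/2,\tilde\theta]^E$, where $\tilde\theta=(1+\bar\theta)/2$.

\subsection{Population likelihood landscape}

\begin{theorem}[Population log-likelihood landscape: Hessian]\label{thm:main}
There are $r,c,C>0$ and $\rho\in(0,1)$, depending only on $(\bar\theta,s)$, such that the following hold for every $(T,\bt^*)$ satisfying Assumption~\ref{ass} and every $\bt\in\mathtt B_r$.
\begin{description}
\item[(i)] (Strong concavity and smoothness) All eigenvalues of $\bH(\bt)$ lie in $[-C,-c]$.
\item[(ii)] (Summable off-diagonal entries) For every edge $e$ and every $d\ge0$,
\[
\sum_{f\ne e:\ \dist(e,f)=d}|\bH(\bt)_{e,f}|\le C\rho^d.
\]
\end{description}
The lower bound on the signal strength is necessary:
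\begin{description}
\item[(iii)] (Converse) For every $T$ and every $\bt^*\in(0,\bar\theta]^E$,
\[
\lambda_{\min}\big(-\bH(\bt^*)\big)\le(1-\bar\theta)^{-3}\sqrt{2\,\mathfrak s(T,\bt^*)}.
\]
\end{description}
\end{theorem}

By (i), $\bt^*$ is the only critical point of the population log-likelihood in $\mathtt B_r$. If the edge parameters are only known to lie in an interval, we obtain the following dichotomy.

\begin{corollary}[The Kesten--Stigum threshold]\label{cor:KS}
Let $0<\theta_-\le\theta_+<1$.
\begin{description}
\item[(i)] If $2\theta_-^2>1$, then Theorem~\ref{thm:main}(i) and (ii) hold for every binary tree and every $\bt^*\in[\theta_-,\theta_+]^E$, with constants depending only on $\theta_-$ and $\theta_+$.
\item[(ii)] Suppose that $2\theta_-^2\le1$. Join the roots of two complete binary trees of depth $k\ge1$ by an edge $e$, and let $\bt^*\equiv\theta_-$. Then $|\bH(\bt^*)_{e,e}|\le32/(k+4)^2$. Hence tree-independent strong concavity fails even at $\bt^*$.
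\end{description}
\end{corollary}

\begin{remark}
We do not track the constants as $\theta_+\to1$. In that limit \cite{CLRa} gives information that we do not recover, namely the order $1/\delta$ of the eigenvalues and a box that allows constant-factor errors in each $p_e$. The two results combine as follows. Fix $0<a<A$ and $p_+<(1-2^{-1/2})/2$, and suppose that all $p_e^*$ lie in $[a\delta,A\delta]$. Use \cite{CLRa} for small $\delta$ and Corollary~\ref{cor:KS} for the remaining compact range. Then the eigenvalues are $-\Theta(1/\delta)$ on a box of radius $\Theta(\delta)$ around $\bt^*$, for all $\delta\le p_+/A$.
\end{remark}

\subsection{Application to the finite-sample likelihood landscape}

Let $\ell_m$ be the average of $\ell$ over $m$ independent samples.

\begin{corollary}[Finite-sample landscape and estimation error]\label{cor:sample}
Suppose that Assumption~\ref{ass} holds. Let $\eps\in(0,1)$ and $m\ge Cn\,(n\log n+\log(1/\eps))$. With probability at least $1-\eps$, the eigenvalues of $\nabla^2\ell_m(\bt)$ lie in $[-C,-c]$ for all $\bt\in\mathtt B_r$, and the unique maximizer $\hat\bt$ of $\ell_m$ on $\mathtt B_r$ satisfies
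\[
|\hat\bt-\bt^*|\le C\sqrt{\frac{n+\log(1/\eps)}{m}}.
\]
\end{corollary}

\subsection{Sketch of analysis for the population landscape}

\subsubsection{Magnetization}

Following \cite{CLRa,CLRS}, define the \emph{magnetization} and the \emph{signal} of a descendant subtree by
\[
Z_v(\bt)=\E_{\bt}[\sigma_v\mid\sigma_{L_v}],\qquad
\eta_v(\bt)=\theta_vZ_v(\bt)=\E_{\bt}[\sigma_{v'}\mid\sigma_{L_v}].
\]
We regard them as random variables under $\PR_{\bt^*}$, and we omit the argument when it is $\bt^*$. At a leaf, $Z_v(\bt)=\sigma_v$. If $v$ has children $v_1$ and $v_2$, Bayes' rule gives the standard recursion (see \cite{BCMR})
\begin{equation}\label{eq:rec}
Z_v(\bt)=q\big(\eta_{v_1}(\bt),\eta_{v_2}(\bt)\big),\qquad q(x,y)=\frac{x+y}{1+xy}.
\end{equation}
For a descendant subtree $T_o$, let $D_k=D_k(o)$ be the set of its vertices at distance $k$ from $o$.

\begin{theorem}[Stability of magnetization]\label{thm:stab}
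There are $r,C>0$ and $\rho\in(0,1)$, depending only on $(\bar\theta,s)$, such that under Assumption~\ref{ass} the following hold for every descendant subtree $T_o$ and every $\bt\in\mathtt B_r$.
\begin{description}
\item[(i)] $\|Z_o(\bt)-Z_o(\bt^*)\|_2\le C\|\bt-\bt^*\|_\infty$.
\item[(ii)] If $\bu$ is supported on the edges between $D_d$ and $D_{d+1}$, then $\|\partial_{\bu}Z_o(\bt)\|_2\le C\rho^d\|\bu\|_\infty$.
\end{description}
\end{theorem}

\subsubsection{Sketch of proof of Theorem~\ref{thm:main}}

We do not use diagonal dominance. Instead, we first bound $\bH(\bt^*)$ by splitting the score into orthogonal terms indexed by vertices. Theorem~\ref{thm:stab} then shows that $\bH(\bt)$ is close to $\bH(\bt^*)$ in operator norm: part (i) controls the entries near the diagonal, and part (ii) controls the rest.

Theorem~\ref{thm:stab} is in turn reduced to a statement at $\bt^*$. Iterating \eqref{eq:rec} over $k$ levels gives
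\[
\eta_o(\bt)=F_{\bt}\big((\eta_v(\bt))_{v\in D_k}\big).
\]
Here $F_{\bt}$ depends on the parameters $\theta_v$ and the leaf spins at depths less than $k$. Write $\partial_vF_{\bt}$ for its derivative in the input at $v\in D_k$. Put $\boldsymbol\eta=(\eta_v)_{v\in D_k}$ and $\chi_v=\partial_vF_{\bt^*}(\boldsymbol\eta)$. A function of $\sigma_{L_v}$ is \emph{odd} if it changes sign when all these spins are reversed, and \emph{even} if it is unchanged.

\begin{lemma}[Linear stability]\label{lem:key}
Under Assumption~\ref{ass} there is $\rho_*=\rho_*(\bar\theta,s)<1$ such that, for all $T_o$, all $k\ge1$, and all odd functions $Y_v$ of $\sigma_{L_v}$,
\[
\Big\|\sum_{v\in D_k}\chi_vY_v\Big\|_2\le C\rho_*^k\max_{v\in D_k}\|Y_v\|_2.
\]
\end{lemma}

This lemma is the main difficulty. Near the threshold on a complete binary tree, $\chi_v$ is roughly $2^{-k/2}$ and there are $2^k$ terms. The cancellation due to oddness is therefore essential, and there is little room to lose at any level. Our proof encodes a perturbation $Y$ of a signal $X$ by the analytic function $w\mapsto\E[Y/(1+wX)]$. In hyperbolic coordinates, merging two signals acts on this function by convolution, while crossing an edge acts by a transport equation. We construct an upper barrier from the law of $X$. It obeys the same convolution rule exactly, and it is a strict supersolution along edges. One term in the transport equation has no definite sign, and we control it by also propagating a bound in the Hardy space of the disc.

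\section{Preliminary lemmas}\label{sec:prelim}

The law of $\sigma_{L_v}$ is invariant under reversal of all spins. The functions $Z_v(\bt)$ and $\eta_v(\bt)$, and their derivatives in $\bt$, are odd.

\begin{lemma}[Joint law of two subtrees]\label{lem:density}
Let $v$ and $\tilde v$ be distinct vertices of $D_k(o)$. Under $\PR_{\bt}$, the law of $(\sigma_{L_v},\sigma_{L_{\tilde v}})$ has density at most $2$ with respect to the product of its marginals. If $v$ and $\tilde v$ are siblings, the density is $1+\eta_v(\bt)\eta_{\tilde v}(\bt)$. For the two sides of an edge $e=\{x,y\}$, the corresponding density is $1+\theta_eZ_x(\bt)Z_y(\bt)$.
\end{lemma}

\begin{proof}
Bayes' rule gives $\PR_{\bt}(\sigma_{L_v}\mid\sigma_{v'})=\PR_{\bt}(\sigma_{L_v})(1+\sigma_{v'}\eta_v(\bt))$. By the Markov property, the density is the average of $(1+\sigma_{v'}\eta_v(\bt))(1+\sigma_{\tilde v'}\eta_{\tilde v}(\bt))$ over the two parent spins. This equals $1+\E_{\bt}[\sigma_{v'}\sigma_{\tilde v'}]\,\eta_v(\bt)\eta_{\tilde v}(\bt)$. For the last claim, condition on $(\sigma_x,\sigma_y)$ instead.
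\end{proof}

When two such subtrees are under discussion, $\E_0$ denotes expectation under the product of their marginals at $\bt^*$. The densities above lie in $[1-\bar\theta,2]$ at $\bt^*$, so the $L^2$ norms under $\E$ and $\E_0$ are comparable.

The first part of the next lemma is the starting point of \cite{CLRS,CLRa}.

\begin{lemma}[Derivatives of the log-likelihood]\label{lem:der}
Let $e=\{x,y\}$, and let $f$ be an edge of $T_y$. With all magnetizations evaluated at $\bt$,
\begin{equation}\label{eq:der}
\partial_e\ell=\frac{Z_xZ_y}{1+\theta_eZ_xZ_y},\qquad
\partial_e^2\ell=-(\partial_e\ell)^2,\qquad
\partial_e\partial_f\ell=\frac{Z_x\,\partial_fZ_y}{(1+\theta_eZ_xZ_y)^2}.
\end{equation}
On $(0,\tilde\theta]^E$, all partial derivatives of $\ell$ of orders one, two and three are bounded by $C$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:density}, $\ell-\log(1+\theta_eZ_xZ_y)$ does not depend on $\theta_e$. This gives \eqref{eq:der}. Next, sum \eqref{eq:model} over the hidden spins and differentiate term by term. Each partial derivative of $\PR_{\bt}(\sigma_L)$ of order $j$ is at most $(1-\tilde\theta)^{-j}\PR_{\bt}(\sigma_L)$ in absolute value, and the second claim follows.
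\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\subsection{Bounding the Hessian at the true parameter}

We use the information identity $-\bu^{\top}\bH(\bt^*)\bu=\E[(\partial_{\bu}\ell(\bt^*))^2]$.

\begin{prop}\label{prop:fisher}
Under Assumption~\ref{ass}, $\E[(\partial_{\bu}\ell(\bt^*))^2]\ge c|\bu|^2$ for all $\bu\in\R^E$.
\end{prop}

\begin{proof}
Root $T$ at a leaf $o$ with neighbor $v_0$. A dot denotes $\partial_{\bu}$ at $\bt^*$. For an internal vertex $v$ with children $v_1,v_2$, let $W_v=\eta_{v_1}\eta_{v_2}$. Also let $W_o=\sigma_o\eta_{v_0}$, so that $\sigma_o$ plays the role of the signal of a sibling of $v_0$, with leaf set $\{o\}$. Repeated use of Lemma~\ref{lem:density} gives $\PR_{\bt}(\sigma_L)=2^{-n}\prod_v(1+W_v(\bt))$, where $v$ runs over $o$ and the internal vertices. Hence
\[
\dot\ell=\sum_vS_v,\qquad S_v=\frac{\dot W_v}{1+W_v}.
\]

\medskip\noindent\textbf{Orthogonality.}
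The variable $\dot W_v$ is odd in each of the two blocks of leaves that meet at $v$. If $\phi$ is a function of these blocks that is even in each, then $\E[S_v\phi]=\E_0[\dot W_v\phi]=0$. Every $S_{\tilde v}$ is an even function of the leaves below $\tilde v$. It follows that $\E S_v=0$, and that $\E[S_vS_{\tilde v}]=0$ if $\tilde v$ lies strictly below $v$. If neither vertex lies below the other, let $x$ be their last common ancestor. Then $\E[S_vS_{\tilde v}]=\E_0[(1+W_x)S_vS_{\tilde v}]=\E S_v\,\E S_{\tilde v}=0$. With $J_v=\|\dot W_v\|_2$, we obtain
\begin{equation}\label{eq:orth}
\E\dot\ell^2=\sum_v\E S_v^2\ge\frac14\sum_vJ_v^2.
\end{equation}

\medskip\noindent\textbf{A local bound.}
Fix an internal vertex $v$ with parent $v'$, and abbreviate $\eta_i=\eta_{v_i}$. We claim that
\begin{equation}\label{eq:local}
\|\dot Z_v\|_2+\|\dot\eta_1\|_2+\|\dot\eta_2\|_2\le C(J_v+J_{v'}).
\end{equation}
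Write $\dot Z_v=bZ_v+R$, with $b\in\R$ and $\E[RZ_v]=0$. Let $\zeta$ be the signal of the sibling of $v$, and let $u_v=u_{\{v,v'\}}$. Then
\[
\dot W_{v'}=\theta_v^*R\zeta+Z_v\big((u_v+b\theta_v^*)\zeta+\theta_v^*\dot\zeta\big).
\]
The two terms are orthogonal under $\E_0$. Since $\theta^*_v\|\zeta\|_2\ge s$, we get $\|R\|_2\le CJ_{v'}$.

Next, differentiate the identity $(1+W_v)Z_v=\eta_1+\eta_2$ to find
\[
(\dot\eta_1-b\eta_1)+(\dot\eta_2-b\eta_2)=(1+W_v)R+Z_v\dot W_v.
\]
The two brackets on the left are odd functions of different blocks, so they are orthogonal under $\E_0$. Each therefore has norm at most $C(J_v+J_{v'})$. Finally,
\[
2b\,\eta_1\eta_2=\dot W_v-\eta_2(\dot\eta_1-b\eta_1)-\eta_1(\dot\eta_2-b\eta_2),
\]
and $\E_0[\eta_1^2\eta_2^2]\ge s^2$. Thus $|b|\le C(J_v+J_{v'})$, which proves \eqref{eq:local}.

\medskip\noindent\textbf{Conclusion.}
For $v\ne o$ we have $u_vZ_v=\dot\eta_v-\theta_v^*\dot Z_v$, so $su_v^2\le2\|\dot\eta_v\|_2^2+2\|\dot Z_v\|_2^2$. Also $\|\dot\eta_{v_0}\|_2=J_o$, and $\dot Z_v=0$ at leaves. Summing over $v$ and using \eqref{eq:local} gives $|\bu|^2\le C\sum_vJ_v^2$. Now apply \eqref{eq:orth}.
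\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}(iii)}]
Let $\lambda=\lambda_{\min}(-\bH(\bt^*))\ge0$. Choose $e=\{v,v'\}$ with $\mathfrak s=(\theta_e^*)^2\,\E Z_v^2$. The coordinate direction $e$ and \eqref{eq:der} give $\lambda\le(1-\bar\theta)^{-2}\E Z_v^2$.

Since $n\ge3$, the edge $e$ has an internal endpoint. Let $\eta_0,\eta_1,\eta_2$ be the signals that enter this endpoint through $e$ and through its other edges $e_1,e_2$. By Lemma~\ref{lem:density}, the likelihood depends on $\theta_{e_1}$ and $\theta_{e_2}$ only through the factor
\[
1+\eta_1\eta_2+\eta_0(\eta_1+\eta_2)=(1+\eta_1\eta_2)(1+\eta_0q(\eta_1,\eta_2))\ge(1-\bar\theta)^2.
\]
Take $u_{e_1}=\theta^*_{e_1}$, $u_{e_2}=-\theta^*_{e_2}$, and all other coordinates zero. The derivative of the factor in this direction is $\eta_0(\eta_1-\eta_2)$, which has absolute value at most $\sqrt2\,\theta_e^*|\bu|$. Hence $\lambda\le2(1-\bar\theta)^{-4}(\theta_e^*)^2$. Multiplying the two bounds on $\lambda$ completes the proof.
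\end{proof}

\subsection{Bounding the magnetizations away from the true parameter}

We now assume Lemma~\ref{lem:key} and show that contraction persists near $\bt^*$. The input errors will be small in $L^2$ but need not be small pointwise. We can allow this because $F_{\bt}$ is a M\"obius map in each input.

\begin{lemma}[Contraction over a block]\label{lem:block}
Under Assumption~\ref{ass} there are $k\ge1$ and $\eps\in(0,r_0]$, depending only on $(\bar\theta,s)$, with the following property. Let $\bt\in\mathtt B_\eps$. For $v\in D_k(o)$, let $\Delta_v$ be a function of $\sigma_{L_v}$ with $|\eta_v+\Delta_v|\le\tilde\theta$ and $\|\Delta_v\|_2\le\eps$, and let $Y_v$ be an odd function of $\sigma_{L_v}$. Then
\[
\Big\|\sum_{v\in D_k}\partial_vF_{\bt}(\boldsymbol\eta+\boldsymbol\Delta)\,Y_v\Big\|_2\le\frac12\max_{v\in D_k}\|Y_v\|_2.
\]
\end{lemma}

\begin{proof}
Normalize so that $\max_v\|Y_v\|_2=1$. Apply Lemma~\ref{lem:key} to $\pm Y_v$ and average the squared bound over independent signs. This gives
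\begin{equation}\label{eq:squares}
\sum_v\E[\chi_v^2Y_v^2]\le C\rho_*^{2k}.
\end{equation}

As a function of a single input, $F_{\bt^*}$ is a composition of M\"obius maps that send $[-1,1]$ into itself. Its derivative therefore has the form $A/(1+bx)^2$ with $|b|<1$, where $A$ and $b$ do not depend on that input. Replacing $\eta_v$ by $\eta_v+\Delta_v$ changes $\partial_vF_{\bt^*}$ by at most $C|\chi_v\Delta_v|$, and this constant does not depend on $k$.

For the other inputs and the parameters we use a cruder estimate. The first and second derivatives of $F$ in all its variables are bounded by $C_k$ when these variables lie in $[-\tilde\theta,\tilde\theta]$. Altogether,
\[
|\partial_vF_{\bt}(\boldsymbol\eta+\boldsymbol\Delta)-\chi_v|\le C|\chi_v\Delta_v|+C_k\Big(\eps+\sum_{\tilde v\ne v}|\Delta_{\tilde v}|\Big).
\]
For $\tilde v\ne v$, Lemma~\ref{lem:density} and the Cauchy--Schwarz inequality give
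\[
\E[\Delta_{\tilde v}^2Y_v^2]\le2\eps^2,\qquad \E|\Delta_vY_v\Delta_{\tilde v}Y_{\tilde v}|\le2\eps^2.
\]
Using also $|\Delta_v|\le2$, $|\chi_v|\le C_k$ and \eqref{eq:squares}, we get
\[
\E\Big(\sum_v|\chi_v\Delta_vY_v|\Big)^2\le C\rho_*^{2k}+C_k\eps^2.
\]
Together with Lemma~\ref{lem:key}, these estimates bound the norm in the statement by $C\rho_*^k+C_k\eps$. Choose $k$ so that the first term is at most $1/4$, and then $\eps$ so that the second is.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:stab}}]
Fix $k$ and $\eps$ as in Lemma~\ref{lem:block}. Choose $K=K(\bar\theta,s)\ge1$ so that $F_{\bt}$ is $K$-Lipschitz in $\bt\in\mathtt B_{r_0}$ for the supremum norm, for all inputs in $[-\tilde\theta,\tilde\theta]$. Set $r=\eps/(2K)$. Since $Z_o(\bt)=\eta_o(\bt)/\theta_o$ and $\theta_o\ge\sqrt s/2$, it suffices to prove both claims for $\eta_o$.

For (i), let $\Delta_v=\eta_v(\bt)-\eta_v$, which is odd. We show that $\|\Delta_o\|_2\le2K\|\bt-\bt^*\|_\infty$ by induction on the size of $T_o$. We have
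\[
\Delta_o=F_{\bt}(\boldsymbol\eta)-F_{\bt^*}(\boldsymbol\eta)+\int_0^1\sum_{v\in D_k}\partial_vF_{\bt}(\boldsymbol\eta+\lambda\boldsymbol\Delta)\,\Delta_v\,d\lambda.
\]
The first difference is at most $K\|\bt-\bt^*\|_\infty$ in absolute value. The integral vanishes if $D_k$ is empty. Otherwise the induction hypothesis gives $\|\Delta_v\|_2\le2K\|\bt-\bt^*\|_\infty\le\eps$, and Lemma~\ref{lem:block} bounds the norm of the integral by $K\|\bt-\bt^*\|_\infty$.

For (ii), if $d+1<k$ then $|\partial_{\bu}\eta_o(\bt)|\le K\|\bu\|_\infty$. If $d+1\ge k$, the chain rule gives
\[
\partial_{\bu}\eta_o(\bt)=\sum_{v\in D_k}\partial_vF_{\bt}(\boldsymbol\eta+\boldsymbol\Delta)\,\partial_{\bu}\eta_v(\bt).
\]
By (i) and Lemma~\ref{lem:block}, its norm is at most $\frac12\max_v\|\partial_{\bu}\eta_v(\bt)\|_2$. When $d+1=k$ we have $|\partial_{\bu}\eta_v(\bt)|\le\|\bu\|_\infty$. Iterating, $\|\partial_{\bu}\eta_o(\bt)\|_2\le K2^{-\lfloor(d+1)/k\rfloor}\|\bu\|_\infty$.
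\end{proof}

\subsection{Bounding the Hessian on the box}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}(i) and (ii)}]
Let $e=\{x,y\}$. Suppose that $\bu$ is supported on the edges $f\ne e$ at distance $d$ from $e$, and that $\|\bu\|_\infty\le1$. Apply \eqref{eq:der} and Theorem~\ref{thm:stab}(ii) to $T_x$ and to $T_y$. This gives
\begin{equation}\label{eq:signed}
\Big\|\sum_fu_f\,\partial_e\partial_f\ell(\bt)\Big\|_2\le C\rho^d.
\end{equation}
Taking $u_f$ to be the sign of $\bH(\bt)_{e,f}$ proves (ii). The diagonal entries are bounded by Lemma~\ref{lem:der}, so all absolute row sums of $\bH(\bt)$ are at most $C$. Since the matrix is symmetric, its operator norm is at most $C$.

Now suppose that $\dist(e,f)\le d$, allowing $e=f$. By \eqref{eq:rec} and \eqref{eq:der}, $\partial_e\partial_f\ell$ is a rational function of the parameters on or adjacent to the path from $e$ to $f$, and of the magnetizations of the at most $d+3$ subtrees attached to this path. All denominators in those formulas are bounded away from zero when the parameters lie in $[0,\tilde\theta]$ and the magnetizations lie in $[-1,1]$. The function is therefore $C_d$-Lipschitz, and Theorem~\ref{thm:stab}(i) gives $|\bH(\bt)_{e,f}-\bH(\bt^*)_{e,f}|\le C_dr$. Using (ii) for the more distant entries, we get
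\[
\max_e\sum_f|\bH(\bt)_{e,f}-\bH(\bt^*)_{e,f}|\le C_dr+C\rho^d.
\]
Choose $d$ large, and then decrease $r$, so that the right side is at most half the constant in Proposition~\ref{prop:fisher}. This proves (i).
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:KS}}]
Let $\eta_1,\eta_2$ be the signals of the children of $v$. By Lemma~\ref{lem:density} and symmetry,
\[
1-\E Z_v^2=\E_0\frac{(1-\eta_1^2)(1-\eta_2^2)}{1+\eta_1\eta_2}=\E_0\,\phi(\eta_1^2,\eta_2^2),\qquad
\phi(x,y)=\frac{(1-x)(1-y)}{1-xy}.
\]
The function $\phi$ is decreasing and concave in each variable on $[0,1)$.

For (i), put $s=2\theta_-^2-1$. At a leaf, $\E\eta_v^2\ge\theta_-^2\ge s$. If $\E\eta_1^2,\E\eta_2^2\ge s$, then Jensen's inequality in each variable gives $\E Z_v^2\ge1-\phi(s,s)=s/\theta_-^2$. Hence $\E\eta_v^2\ge s$. By induction, Assumption~\ref{ass} holds with $\bar\theta=\theta_+$.

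For (ii), let $x_j=\E Z_v^2$ for a complete subtree of depth $j$. Since $\phi(x,y)\ge(1-x)(1-y)$ and $\theta_-^2\le1/2$, we have $x_{j+1}\le x_j-x_j^2/4$. Thus $1/x_{j+1}\ge1/x_j+1/4$, and $x_k\le4/(k+4)$. For the central edge $e=\{x,y\}$, Lemmas~\ref{lem:density} and~\ref{lem:der} give
\[
|\bH(\bt^*)_{e,e}|=\E_0\frac{Z_x^2Z_y^2}{1-\theta_-^2Z_x^2Z_y^2}\le2x_k^2.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:sample}}]
Let $V_{e,f}(\bt)=\E[(\partial_e\partial_f\ell(\bt))^2]$. Averaging the square of \eqref{eq:signed} over independent signs and summing over $d$ gives $\sum_fV_{e,f}(\bt)\le C$ on $\mathtt B_r$.

As in \cite{CLRb}, we pass to a net. Take a grid in $\mathtt B_r$ of mesh $an^{-2}$, where $a$ is a small constant. It has at most $\exp(Cn\log n)$ points. Put $N=n\log n+\log(1/\eps)$. By Lemma~\ref{lem:der}, Bernstein's inequality and a union bound, with probability at least $1-\eps/2$ we have
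\[
|\partial_e\partial_f\ell_m-\bH_{e,f}|\le C\Big(\sqrt{V_{e,f}N/m}+N/m\Big)
\]
for all $e,f$ at all grid points. The third derivatives are bounded, so moving to the nearest grid point changes an absolute row sum by at most $Ca$. By the Cauchy--Schwarz inequality, all absolute row sums of $\nabla^2\ell_m-\bH$ are then at most $C(\sqrt{nN/m}+nN/m)+Ca$ throughout $\mathtt B_r$. Choosing $a$ and then the constant in the bound on $m$, we obtain the eigenvalue bounds from Theorem~\ref{thm:main}(i).

Next, $\partial_{\bu}\ell(\bt^*)$ is the conditional expectation, given $\sigma_L$, of $\sum_{e=\{x,y\}}u_e\sigma_x\sigma_y/(1+\theta_e^*\sigma_x\sigma_y)$. The summands are independent, centered, and bounded by $C|u_e|$. Jensen's inequality and Hoeffding's lemma give $\E e^{\partial_{\bu}\ell(\bt^*)}\le e^{C|\bu|^2}$. A Chernoff bound over a $\frac12$-net of the unit sphere now yields $|\nabla\ell_m(\bt^*)|\le C\sqrt{(n+\log(1/\eps))/m}$ with probability at least $1-\eps/2$. Strong concavity gives
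\[
0\le\ell_m(\hat\bt)-\ell_m(\bt^*)\le|\nabla\ell_m(\bt^*)|\,|\hat\bt-\bt^*|-c|\hat\bt-\bt^*|^2,
\]
and the error bound follows.
\end{proof}

\section{Proof of the key technical lemma}\label{sec:key}

This section proves Lemma~\ref{lem:key}. All magnetizations are evaluated at $\bt^*$.

\subsection{Measuring a perturbation}

Let $\bar z=q(\bar\theta,\bar\theta)\in(\bar\theta,1)$. A pair $(X,Y)$ of finitely valued random variables is \emph{admissible} if
\[
(X,Y)\overset{d}{=}(-X,-Y),\qquad|X|\le\bar z,\qquad\E X^2\ge s.
\]
If $Y$ is an odd function of $\sigma_{L_v}$, then $(\eta_v,Y)$ is admissible. So is $(Z_v,Y)$ when $v$ is internal.

For an admissible pair write $X=\tanh h$. For complex $|w|\le1$ and real $t$, define
\[
\Gamma(w)=\E\frac{Y}{1+wX},\qquad
\Psi(t)=\frac{\Gamma(\tanh t)}{\cosh t},\qquad
\Sigma(t)=\frac1{\cosh^3t}\,\E\frac{Y^2}{(1+X\tanh t)^3}.
\]
The function $\Gamma$ is odd and analytic near the closed unit disc. Its Hardy norm is given by
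\[
\|\Gamma\|^2=\frac1{2\pi}\int_0^{2\pi}|\Gamma(e^{i\varphi})|^2\,d\varphi=\sum_{j\ge0}\big(\E[YX^j]\big)^2.
\]
We compare these objects with two barriers that depend only on the law of $X$:
\[
G=\E\frac{h^2}{\cosh h},\qquad
\Omega(t)=\frac12\,\E\Big[\frac{h}{\cosh h}\big(t+h+\tanh(t+h)\big)\Big].
\]
The sizes of the perturbation $Y$ are
\[
\alpha(X,Y)=\max\Big\{\frac{\|\Gamma\|}{G},\ \sup_t\frac{|\Psi'(t)|}{\Omega(t)}\Big\},\qquad
\beta(X,Y)=\sup_t\frac{\Sigma(t)}{\Omega(t)}.
\]

For $z=\tanh h$ and $w=\tanh t$, we use the abbreviations
\[
g=\frac zh\in(0,1],\qquad\nu=\cosh^2h,\qquad\mu=\sinh^2t,
\]
with $g=1$ at $z=0$. We also put
\[
\sG(z)=\frac{h^2}{\cosh h},\qquad
\sJ(z,t)=\frac{hz}{\cosh h}\cdot\frac{1-w^2}{1-z^2w^2}=\sG(z)\,\frac{g\nu}{\nu+\mu}.
\]
Note that $\tanh(t+h)-\tanh(t-h)=2z(1-w^2)/(1-z^2w^2)$. Averaging over the sign of $h$ therefore gives
\begin{equation}\label{eq:Omega}
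\Omega(t)=\tfrac12\E[\sG(X)+\sJ(X,t)],\qquad\text{so that}\qquad G/2\le\Omega(t)\le G.
\end{equation}
Since $z^2\sqrt{1-z^2}\le\sG(z)\le2$, every admissible pair has $c\le G\le2$. Moreover $|1+wX|\ge1-\bar z$ and $\Sigma(0)=\E Y^2$. It follows that
\begin{equation}\label{eq:compare}
\alpha(X,Y)\le C\|Y\|_2,\qquad\tfrac12\|Y\|_2^2\le\beta(X,Y)\le C\|Y\|_2^2.
\end{equation}

\subsection{Merging two signals}

Two known ideas enter the next lemma. The weight $\sech h$ makes the two incoming fields independent. Its mean is the Bhattacharyya coefficient, used as a potential in \cite{ACGP}. The identity for $\Omega$ is a form of the rule for zero-biasing a sum of independent variables \cite{GR}.

\begin{lemma}[Vertex step]\label{lem:vertex}
Let $v$ have children $v_1,v_2$ with signals $\eta_1,\eta_2$, and let $Y_i$ be an odd function of $\sigma_{L_{v_i}}$. Put
\begin{equation}\label{eq:U}
U=\frac{(1-\eta_2^2)Y_1+(1-\eta_1^2)Y_2}{(1+\eta_1\eta_2)^2},\qquad
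M_i=\sup_{j\ge0}\bar\theta^{-j}\big|\E[Y_i\eta_i^j]\big|.
\end{equation}
Then
\[
\alpha(Z_v,U)\le\max_i\alpha(\eta_i,Y_i),\qquad
\beta(Z_v,U)\le\max_i\beta(\eta_i,Y_i)+CM_1M_2.
\]
\end{lemma}

\begin{proof}
Objects with index $i$ refer to $(\eta_i,Y_i)$, and those without an index refer to $(Z_v,U)$. By \eqref{eq:rec}, $h=h_1+h_2$. Define
\[
(P_i\phi)(t)=\E[\sech(h_i)\,\phi(t+h_i)],\qquad B_i=\E\sech h_i.
\]
The operators $P_i$ preserve positivity and commute with differentiation. We have
\[
(1+\eta_1\eta_2)\sech h=\sech h_1\sech h_2.
\]
Use Lemma~\ref{lem:density} and this identity in the definitions of $G$ and $\Omega$. Expand $h^2=(h_1+h_2)^2$ in $G$, where the cross term vanishes by symmetry, and split the prefactor $h=h_1+h_2$ in $\Omega$. This gives
\begin{equation}\label{eq:barrier-rec}
G=B_2G_1+B_1G_2,\qquad\Omega=P_2\Omega_1+P_1\Omega_2.
\end{equation}

Next we use the factorization
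\begin{equation}\label{eq:factor}
(1+xy)(1+wq(x,y))=1+xy+w(x+y)=(1+wy)(1+xq(w,y)).
\end{equation}
Together with Lemma~\ref{lem:density}, it yields
\[
\Gamma(w)=\E\Big[\frac{1-\eta_2^2}{1+w\eta_2}\,\Gamma_1(q(w,\eta_2))\Big]
+\E\Big[\frac{1-\eta_1^2}{1+w\eta_1}\,\Gamma_2(q(w,\eta_1))\Big].
\]
For real $|y|<1$, the map $w\mapsto q(w,y)$ is a bijection of the unit circle, and its derivative has modulus $(1-y^2)/|1+wy|^2$. By a change of variables, $w\mapsto\sqrt{1-y^2}\,(1+wy)^{-1}\Gamma_i(q(w,y))$ has the same Hardy norm as $\Gamma_i$. The triangle inequality, and the substitution $w=\tanh t$, now give respectively
\[
\|\Gamma\|\le B_2\|\Gamma_1\|+B_1\|\Gamma_2\|,\qquad\Psi=P_2\Psi_1+P_1\Psi_2.
\]
Comparing with \eqref{eq:barrier-rec} proves the bound on $\alpha$.

Expanding $U^2$ and using \eqref{eq:factor} in the same way, we obtain
\[
\Sigma(t)=P_2\Sigma_1(t)+P_1\Sigma_2(t)+\frac{2\,\E_0[Y_1Y_2\,\phi_w(\eta_1,\eta_2)]}{\cosh^3t},\qquad
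\phi_w(x,y)=\frac{(1-x^2)(1-y^2)}{(1+xy+w(x+y))^3},
\]
where $w=\tanh t$. For complex $|x|,|y|<1$ we have $|q(w,y)|<1$, so \eqref{eq:factor} gives $|1+xy+w(x+y)|\ge(1-|x|)(1-|y|)$. By Cauchy's estimates, the coefficient of $x^iy^j$ in $\phi_w$ is at most $C\tilde\theta^{-i-j}$ in absolute value, uniformly in $w$. The last term in the formula for $\Sigma$ is therefore at most
\[
CM_1M_2\sum_{i,j\ge0}(\bar\theta/\tilde\theta)^{i+j}\le CM_1M_2.
\]
Since $\Omega\ge c$, the bound on $\beta$ follows from \eqref{eq:barrier-rec}.
\end{proof}

\subsection{General preliminary bounds}

Since $z\partial_z=\sinh h\cosh h\,\partial_h$, we have $z\partial_z\log|h|=g\nu$ and $z\partial_z\log\cosh h=\nu-1$. Hence
\begin{equation}\label{eq:omega}
z\partial_z\sG=(2+\omega)\sG,\qquad\text{where }\omega=2g\nu-\nu-1.
\end{equation}

\begin{lemma}\label{lem:elem}
The functions $\eps_1(z)=g\nu(1-g)-\omega$ and $\eps_2(z)=3(1-g)-2\omega$ are strictly positive for $0<|z|<1$. Consequently there is $\kappa=\kappa(\bar\theta,s)>0$ such that every admissible pair satisfies
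\begin{equation}\label{eq:kappa}
\E[\eps_i(X)\sG(X)]\ge2\kappa G,\qquad i=1,2.
\end{equation}
\end{lemma}

\begin{proof}
Both functions are even, so let $h>0$. With $x=2h$,
\[
8h^2\eps_1=x^2(3+\cosh x)-2x\sinh x-4(\cosh x-1)=\sum_{j\ge3}2(2j+1)(j-2)\frac{x^{2j}}{(2j)!}>0.
\]
Similarly,
\begin{align*}
2h\cosh(h)\,\eps_2&=h\cosh3h+13h\cosh h-2\sinh3h-8\sinh h\\
&=\sum_{j\ge1}\big((2j-5)9^j+26j+5\big)\frac{h^{2j+1}}{(2j+1)!}
\ \ge\ h^3\Big(\frac23-\frac{h^2}{5}+\frac{29h^4}{180}\Big).
\end{align*}
The last bracket is a quadratic in $h^2$ with negative discriminant, so it is positive.

For an admissible pair, $X^2\ge s/2$ with probability at least $s/2$. On the compact set $s/2\le z^2\le\bar z^2$, the functions $\eps_i\sG$ have a positive minimum. Since $G\le2$, this proves \eqref{eq:kappa}.
\end{proof}

\begin{lemma}\label{lem:hardy}
For every admissible pair and every $t\ne0$, $\ |\Psi'(t)-\Psi(t)\coth t|\le\|\Gamma\|$.
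\end{lemma}

\begin{proof}
Write $\Gamma(w)=\sum_{j\ge0}\gamma_jw^{2j+1}$, and let $w=\tanh t$ and $y=w^2$. Since $\Psi'(t)=\sqrt{1-y}\,[(1-y)\Gamma'(w)-w\Gamma(w)]$, we have
\[
\Psi'(t)-\Psi(t)\coth t=2\sqrt{1-y}\,\sum_{j\ge0}\gamma_j\big(jy^j-(j+1)y^{j+1}\big).
\]
Moreover,
\[
\sum_{j\ge0}\big(jy^j-(j+1)y^{j+1}\big)^2=\frac{2y^2(1+y^2)-4y^3}{(1-y^2)^3}=\frac{2y^2}{(1-y)(1+y)^3}.
\]
The claim follows from the Cauchy--Schwarz inequality, because $8y^2\le(1+y)^3$ on $[0,1]$.
\end{proof}

\subsection{Crossing an edge}

\begin{lemma}[Edge step]\label{lem:edge}
Let $\vartheta\in(0,1)$, and suppose that $(X,Y)$ and $(\vartheta X,\vartheta Y)$ are admissible. Then
\[
\alpha(\vartheta X,\vartheta Y)\le\vartheta^\kappa\alpha(X,Y),\qquad
\beta(\vartheta X,\vartheta Y)\le\vartheta^\kappa\beta(X,Y).
\]
\end{lemma}

\begin{proof}
For $0\le\tau\le\log(1/\vartheta)$, the pair $(X_\tau,Y_\tau)=e^{-\tau}(X,Y)$ is admissible. We mark the objects attached to it with the subscript $\tau$. Consider the operator
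\[
\cL=\partial_\tau+\sinh t\cosh t\,\partial_t+2+3\mu,
\]
and note that $\sinh t\cosh t\,\partial_t=w\partial_w$. Along its characteristics, $e^{-\tau}\tanh t$ is constant. Every point is thus joined to the line $\tau=0$ by a characteristic on which $t$ stays bounded. An integrating factor along this curve gives a comparison principle: if $\phi_0\ge0$, and either $\cL\phi\ge0$ everywhere or $(\cL+2\mu)\phi\ge0$ everywhere, then $\phi_\tau\ge0$ for all $\tau$.

\medskip\noindent\textbf{Evolution of the transforms.}
We have $\Gamma_\tau(w)=e^{-\tau}\Gamma_0(e^{-\tau}w)$, so $(\partial_\tau+w\partial_w+1)\Gamma_\tau=0$. Likewise, $(\partial_\tau+w\partial_w+2)(\Sigma_\tau\cosh^3t)=0$. Since $w\partial_w\log\cosh t=\mu$, these equations become
\[
(\partial_\tau+\sinh t\cosh t\,\partial_t+\cosh^2t)\Psi_\tau=0,\qquad\cL\Sigma_\tau=0.
\]
Differentiating the first equation in $t$ gives $\cL\Psi_\tau'=-\sinh(2t)\Psi_\tau$. For $t\ne0$ this reads $(\cL+2\mu)\Psi_\tau'=2\mu(\Psi_\tau'-\Psi_\tau\coth t)$. Lemma~\ref{lem:hardy} and continuity therefore give, for all $t$,
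\begin{equation}\label{eq:Psi}
|(\cL+2\mu)\Psi_\tau'|\le2\mu\|\Gamma_\tau\|.
\end{equation}

\medskip\noindent\textbf{The barrier is a supersolution.}
Inside the expectation in \eqref{eq:Omega}, the operator $\cL$ acts as $\cL'=w\partial_w-z\partial_z+2+3\mu$. The derivative $w\partial_w-z\partial_z$ annihilates $1-z^2w^2$. Using this and \eqref{eq:omega}, we find
\[
\cL'\sG=(3\mu-\omega)\sG,\qquad
\cL'\sJ=\big(\mu+\nu(1-g)\big)\sJ=g\nu\,\frac{\mu+\nu(1-g)}{\mu+\nu}\,\sG\ge g\nu(1-g)\sG.
\]
Thus $\cL'(\sG+\sJ)\ge(3\mu+\eps_1)\sG$, and \eqref{eq:kappa} gives $\cL\Omega_\tau\ge(\frac32\mu+\kappa)G_\tau$. Since $\Omega_\tau\le G_\tau$,
\begin{equation}\label{eq:super}
\cL\big(e^{-\kappa\tau}\Omega_\tau\big)\ge\tfrac32\mu\,e^{-\kappa\tau}G_\tau\ge0.
\end{equation}
The comparison principle, applied to $\beta(X,Y)e^{-\kappa\tau}\Omega_\tau-\Sigma_\tau$, proves the claim for $\beta$.

For $\alpha$, homogeneity in $Y$ allows us to assume that $\|\Gamma_0\|\le G_0$ and $|\Psi_0'|\le\Omega_0$. We must show that $\|\Gamma_\tau\|\le e^{-\kappa\tau}G_\tau$ and $|\Psi_\tau'|\le e^{-\kappa\tau}\Omega_\tau$. We do this in three steps, each of which uses only the preceding ones.

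\medskip\noindent\textbf{The derivative at the origin.}
Write $\Gamma_0(w)=\sum_j\gamma_jw^{2j+1}$, so that $\Psi_\tau'(0)=e^{-2\tau}\gamma_0$. At $t=0$, inequality \eqref{eq:super} says that $e^{(2-\kappa)\tau}\Omega_\tau(0)$ is nondecreasing. Hence
\begin{equation}\label{eq:origin}
e^{-2\tau}|\gamma_0|\le e^{-\kappa\tau}\Omega_\tau(0).
\end{equation}

\medskip\noindent\textbf{The Hardy norm.}
In this step $g$, $\omega$ and $\sG$ are evaluated at $X_\tau$. We have $\|\Gamma_\tau\|^2=\sum_j\gamma_j^2e^{-4(j+1)\tau}$ and $2\Omega_\tau(0)=\E[(1+g)\sG]$. By \eqref{eq:origin} and the Cauchy--Schwarz inequality,
\[
(\partial_\tau+8)\|\Gamma_\tau\|^2\le4\gamma_0^2e^{-4\tau}\le e^{-2\kappa\tau}G_\tau\,\E[(1+g)^2\sG].
\]
On the other hand, $4-2\omega=1+3g+\eps_2\ge(1+g)^2+\eps_2$. So \eqref{eq:omega} and \eqref{eq:kappa} give
\[
(\partial_\tau+8)\big(e^{-2\kappa\tau}G_\tau^2\big)=e^{-2\kappa\tau}G_\tau\,\E[(4-2\omega-2\kappa)\sG]\ge e^{-2\kappa\tau}G_\tau\,\E[(1+g)^2\sG].
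\]
Comparing the two displays and integrating, we get $\|\Gamma_\tau\|\le e^{-\kappa\tau}G_\tau$.

\medskip\noindent\textbf{The derivative everywhere.}
Combine \eqref{eq:Psi}, \eqref{eq:super}, the bound $\Omega_\tau\ge G_\tau/2$, and the previous step. We obtain
\[
(\cL+2\mu)\big(e^{-\kappa\tau}\Omega_\tau\pm\Psi_\tau'\big)\ge\tfrac52\mu\,e^{-\kappa\tau}G_\tau-2\mu\|\Gamma_\tau\|\ge0.
\]
The comparison principle gives $|\Psi_\tau'|\le e^{-\kappa\tau}\Omega_\tau$. Taking $\tau=\log(1/\vartheta)$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}

\begin{proof}
We may assume that $D_k$ is nonempty and that $\max_{v\in D_k}\|Y_v\|_2=1$. Extend $Y$ to the vertices at depth less than $k$, working toward $o$. At a leaf, put $Y_v=0$. At an internal vertex, let $U_v$ be given by \eqref{eq:U}, and put $Y_v=\theta_v^*U_v$. Every $Y_v$ is odd. This recursion is the linearization of \eqref{eq:rec}, so the chain rule gives $Y_o=\sum_{v\in D_k}\chi_vY_v$.

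For $0\le j\le k$, let $a_j$, $b_j$ and $m_j$ be the maxima over $v\in D_{k-j}$ of
\[
\alpha(\eta_v,Y_v),\qquad\beta(\eta_v,Y_v),\qquad\sup_{i\ge0}\bar\theta^{-i}\big|\E[Y_v\eta_v^i]\big|,
\]
respectively. By \eqref{eq:compare} and $|\eta_v|\le\bar\theta$, all three are at most $C$ when $j=0$. For an internal vertex $v$ at depth less than $k$, each moment $\E[U_vZ_v^i]$ is bounded by the Hardy norm attached to $(Z_v,U_v)$. Therefore
\[
\big|\E[Y_v\eta_v^i]\big|\le\bar\theta^{\,i}\big|\E[U_vZ_v^i]\big|\le2\bar\theta^{\,i}\,\alpha(Z_v,U_v).
\]
Put $\rho_0=\bar\theta^{\,\kappa}<1$. Lemma~\ref{lem:vertex}, followed by Lemma~\ref{lem:edge} with $\vartheta=\theta_v^*$, gives
\[
a_{j+1}\le\rho_0a_j,\qquad m_{j+1}\le2a_j,\qquad b_{j+1}\le\rho_0\big(b_j+Cm_j^2\big).
\]
The first two inequalities give $m_j\le C\rho_0^{\,j}$. The third then gives
\[
b_k\le\rho_0^kb_0+C\sum_{j<k}\rho_0^{k-j}\rho_0^{2j}\le C\rho_0^k.
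\]
By \eqref{eq:compare}, $\|Y_o\|_2^2\le2b_k$. The lemma follows with $\rho_*=\sqrt{\rho_0}$.
\end{proof}

\end{document}
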